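\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{\bf A Short Proof of the Copula Decomposition of Central Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymmetry of a vector of returns can come from its marginals or from its dependence structure. A theorem of \citet{frattarolo2025} splits central asymmetry into one term for each source and states that each term vanishes identically exactly when its source is symmetric. I give a short proof in every dimension, for arbitrary continuous marginals. The decomposition is a substitution, and the statements on marginal and central symmetry are two cases of one observation. The statement on the dependence term follows because an alternating sequence $(-1)^n a$ converges only if $a=0$. This last argument also supplies an implication that the original proof leaves unjustified when the marginals are asymmetric.
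\end{abstract}

\noindent{\it Keywords:} Central Symmetry, Radial Symmetry, Survival Copula, Monotone Iteration

\section{Introduction}\label{sec:intro}

Equity returns tend to move together more strongly in falling markets than in rising ones \citep{longin2001,ang2002}. Individual returns are also skewed, and their skewness can have the opposite sign to that of the market \citep{albuquerque2012}. A comparison of the lower and upper tails of the joint distribution mixes the two effects, so it is useful to separate them.

Copulas \citep{sklar1959} provide the means. \citet[Theorem 3.2]{nelsen1993} showed that a pair with continuous symmetric marginals is centrally symmetric exactly when its copula equals its survival copula; see also \citet[Section 2.7]{nelsen2006}. Theorem 1 of \citet{frattarolo2025} extends this characterization to any dimension. It also writes central asymmetry as a marginal term plus a dependence term and says when each is identically zero. That theorem, which motivates the symmetry test developed in the same paper, is my subject here. I do not discuss the asymptotics of the test.

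The only earlier proof I know that addresses the whole theorem is the original one. It reaches the decomposition by adding and subtracting terms. It then characterizes central symmetry by combining four results: the decomposition, the two vanishing criteria, and a corollary of a proposition on linear combinations of returns. For the dependence term, it notes that copula symmetry is equivalent to the vanishing of a function $\Delta$. The dependence term, however, is a sum of two values of $\Delta$, taken at different points when the marginals are asymmetric, and the possibility that they always cancel is not excluded.

The proof below uses none of those four results to characterize central symmetry. That characterization and the criterion for the marginal term come together from a two-line observation. For the dependence term, I rule out permanent cancellation by following an orbit of a monotone map.

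The ingredients are classical. The observation is the uniqueness of Sklar's representation, which also underlies Nelsen's result. I prove it by sending all coordinates but one to infinity, as Frattarolo does for the marginal term. Iteration along orbits is the standard method for functional equations of the form $f(t)+f(\varphi(t))=h(t)$; see \citet{kuczma1959,kuczma1968}. My contribution is to recognize the dependence term as an equation of this form and to shorten the rest of the argument.

Section \ref{sec:central} gives the definitions and the theorem, and Section \ref{sec:conclusion} contains closing remarks. The proof is in the Appendix.

\section{Central Symmetry}\label{sec:central}

Let $\mathbf{R}=(R_1,\ldots,R_N)'$ be a random vector. As in \citet{frattarolo2025}, its marginal cumulative distribution functions (CDFs) are continuous. They need not be strictly increasing. Fix a center $\mathbf{c}\in\mathbb{R}^N$ and put $\mathbf{X}=\mathbf{R}-\mathbf{c}$ and $\mathbf{Y}=-\mathbf{X}$. With inequalities read componentwise, write $F_{\mathbf{X}}(\bx)=\mathbb{P}(\mathbf{X}\le\bx)$ and $\bar F_{\mathbf{X}}(\bx)=\mathbb{P}(\mathbf{X}>\bx)$.

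Let $F_i$ and $G_i$ be the CDFs of $X_i$ and $Y_i$, so that $G_i(x)=\bar F_{X_i}(-x)=1-F_i(-x)$, and set
\[
\bF(\bx)=\bigl(F_1(x_1),\ldots,F_N(x_N)\bigr),\qquad
\bG(\bx)=\bigl(G_1(x_1),\ldots,G_N(x_N)\bigr).
\]

\begin{defi}[Marginal Symmetry]
$\mathbf{R}$ is marginally symmetric about $\mathbf{c}$ when $X_i\eqd Y_i$ for all $i$, that is, when $\bF=\bG$.
\end{defi}

\begin{defi}[Central Symmetry]
$\mathbf{R}$ is centrally symmetric about $\mathbf{c}$ when $\mathbf{X}\eqd\mathbf{Y}$, that is, when $F_{\mathbf{X}}=F_{\mathbf{Y}}$.
\end{defi}

A copula is a CDF on $[0,1]^N$ with uniform marginals. Every copula $A$ is continuous, since uniformity gives $|A(\bu)-A(\mathbf{v})|\le\sum_i|u_i-v_i|$. Let $C$ be the CDF of $\mathbf{U}=\bF(\mathbf{X})$, and let $\bar C$ be the CDF of $\mathbf{1}_N-\mathbf{U}=\bG(\mathbf{Y})$. Both are copulas by the probability integral transform, and $\bar C$ is called the survival copula. The representation of \citet{sklar1959} reads
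\begin{equation}\label{eq:sklar}
F_{\mathbf{X}}(\bx)=C(\bF(\bx)),\qquad
\bar F_{\mathbf{X}}(-\bx)=F_{\mathbf{Y}}(\bx)=\bar C(\bG(\bx)).
\end{equation}
Indeed, the events $\{X_i\le x_i\}\subseteq\{U_i\le F_i(x_i)\}$ have the same probability and so coincide almost surely. The same holds for $\mathbf{Y}$, and $\bar F_{\mathbf{X}}(-\bx)=F_{\mathbf{Y}}(\bx)$ because the marginals have no atoms.

\begin{defi}[Copula Central Symmetry]
$\mathbf{R}$ is copula centrally symmetric when $\mathbf{U}\eqd\mathbf{1}_N-\mathbf{U}$, that is, when $C=\bar C$.
\end{defi}

The symmetric and antisymmetric parts of $C$ are
\[
S=\tfrac12(C+\bar C),\qquad \Delta=\tfrac12(C-\bar C),
\]
denoted $C_{\mathbf{U}^S}$ and $\Delta_{\mathbf{U}}$ by Frattarolo. As an average of two copulas, $S$ is a copula.

\begin{theorem}[{\citealp[Theorem 1]{frattarolo2025}}]\label{thm:main}
For every $\bx\in\mathbb{R}^N$,
\begin{align}
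F_{\mathbf{X}}(\bx)-\bar F_{\mathbf{X}}(-\bx)
={}& S(\bF(\bx))-S(\bG(\bx))\label{eq:marg}\\
&+\Delta(\bF(\bx))+\Delta(\bG(\bx)).\label{eq:dep}
\end{align}
Moreover:
\begin{enumerate}
\item The marginal term, on the right of \eqref{eq:marg}, vanishes on $\mathbb{R}^N$ if and only if $\mathbf{R}$ is marginally symmetric about $\mathbf{c}$.
\item The dependence term \eqref{eq:dep} vanishes on $\mathbb{R}^N$ if and only if $\mathbf{R}$ is copula centrally symmetric.
\item Central symmetry about $\mathbf{c}$ holds if and only if marginal symmetry about $\mathbf{c}$ and copula central symmetry both hold.
\end{enumerate}
\end{theorem}

Since $\mathbf{U}$ does not depend on $\mathbf{c}$, point 3 also holds with ``about some center'' in place of ``about $\mathbf{c}$''.

Point 2 makes no symmetry assumption on the marginals, and the two summands in \eqref{eq:dep} can cancel at a given $\bx$. For example, let $N=2$. Subtracting the identities
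\[
C(\bu)=u_1+u_2-1+\bar C(\mathbf{1}_2-\bu),\qquad
\bar C(\bu)=u_1+u_2-1+C(\mathbf{1}_2-\bu)
\]
gives $\Delta(\bu)=-\Delta(\mathbf{1}_2-\bu)$. Because $\bG(\mathbf{0})=\mathbf{1}_2-\bF(\mathbf{0})$, the dependence term is zero at $\bx=\mathbf{0}$ whatever the value of $\Delta(\bF(\mathbf{0}))$. The content of point 2 is that a nonzero $\Delta$ cannot cancel at every $\bx$.

\section{Conclusion}\label{sec:conclusion}

Theorem \ref{thm:main} rests on two facts: a distribution with continuous marginals determines its marginals and its copula, and bounded monotone sequences converge. The argument for point 2 uses no property of $\Delta$ other than continuity. It therefore applies to the difference of the antisymmetric parts of two copulas, and shows that, for given marginals, the dependence term determines $\Delta$. Asymmetric marginals can hide copula asymmetry at particular points, but the dependence term as a whole retains all of it.

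\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Extend each $F_i$ and $G_i$ to a continuous nondecreasing map of $[-\infty,\infty]$ onto $[0,1]$. By continuity, each identity in $\bx$ below holds on $\mathbb{R}^N$ if and only if it holds on $[-\infty,\infty]^N$.

\medskip
\noindent\emph{Decomposition.} Substitute $C=S+\Delta$ and $\bar C=S-\Delta$ in \eqref{eq:sklar} and subtract.

\medskip
\noindent\emph{Points 1 and 3.} For any copulas $A$ and $B$,
\[
A\circ\bF=B\circ\bG\quad\Longleftrightarrow\quad \bF=\bG\ \text{ and }\ A=B.
\]
Indeed, putting $x_j=\infty$ for all $j\ne i$ on the left gives $F_i=G_i$, and then $A=B$ because $\bF$ is onto $[0,1]^N$. The converse is immediate. Point 1 is the case $(A,B)=(S,S)$. By \eqref{eq:sklar}, point 3 is the case $(A,B)=(C,\bar C)$.

\medskip
\noindent\emph{Point 2.} Copula central symmetry means $\Delta=0$, which makes \eqref{eq:dep} vanish. Conversely, suppose that $\Delta\circ\bG=-\Delta\circ\bF$. For $t\in[0,1]$, let $Q_i(t)$ be the least $x\in[-\infty,\infty]$ with $F_i(x)=t$, and put $\varphi_i=G_i\circ Q_i$. Taking $x_i=Q_i(u_i)$ gives, for every $\bu\in[0,1]^N$,
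\[
\Delta(\boldsymbol{\varphi}(\bu))=-\Delta(\bu),
\qquad\text{where }\boldsymbol{\varphi}(\bu)=\bigl(\varphi_1(u_1),\ldots,\varphi_N(u_N)\bigr).
\]
Each $\varphi_i:[0,1]\to[0,1]$ is nondecreasing, so the sequence $u_i,\varphi_i(u_i),\varphi_i(\varphi_i(u_i)),\ldots$ is monotone: the inequality between its first two terms passes to every later pair. Hence the iterates $\boldsymbol{\varphi}^n(\bu)$ converge. Since $\Delta$ is continuous, the sequence
\[
\Delta(\boldsymbol{\varphi}^n(\bu))=(-1)^n\Delta(\bu)
\]
converges too, and so $\Delta(\bu)=0$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Albuquerque(2012)]{albuquerque2012}
Albuquerque, R. (2012), `Skewness in stock returns: Reconciling the evidence on firm versus aggregate returns', \emph{The Review of Financial Studies} \textbf{25}(5), 1630--1673.

\bibitem[Ang \& Chen(2002)]{ang2002}
Ang, A. \& Chen, J. (2002), `Asymmetric correlations of equity portfolios', \emph{Journal of Financial Economics} \textbf{63}(3), 443--494.

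\bibitem[Frattarolo(2025)]{frattarolo2025}
Frattarolo, L. (2025), `Copula central asymmetry of equity portfolios', arXiv:2501.00634.

\bibitem[Kuczma(1959)]{kuczma1959}
Kuczma, M. (1959), `On the functional equation $\varphi(x)+\varphi[f(x)]=F(x)$', \emph{Annales Polonici Mathematici} \textbf{6}, 281--287.

\bibitem[Kuczma(1968)]{kuczma1968}
Kuczma, M. (1968), \emph{Functional Equations in a Single Variable}, Monografie Matematyczne 46, PWN, Warszawa.

\bibitem[Longin \& Solnik(2001)]{longin2001}
Longin, F. \& Solnik, B. (2001), `Extreme correlation of international equity markets', \emph{The Journal of Finance} \textbf{56}(2), 649--676.

\bibitem[Nelsen(1993)]{nelsen1993}
Nelsen, R. B. (1993), `Some concepts of bivariate symmetry', \emph{Journal of Nonparametric Statistics} \textbf{3}(1), 95--101.

\bibitem[Nelsen(2006)]{nelsen2006}
Nelsen, R. B. (2006), \emph{An Introduction to Copulas}, 2nd edn, Springer, New York.

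\bibitem[Sklar(1959)]{sklar1959}
Sklar, A. (1959), `Fonctions de r\'epartition \`a $n$ dimensions et leurs marges', \emph{Publications de l'Institut de Statistique de l'Universit\'e de Paris} \textbf{8}, 229--231.

\end{thebibliography}
\end{document}
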